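# Adaptive Anchors for Optimal Predictive Subsampling in Large Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive subsampling (Kumar, Tang and Sengupta, 2026) estimates the latent positions of an $n$-vertex generalized random dot product graph from about $nm$ adjacency entries. Its two-to-infinity error is $O(\sqrt{\log n/m})$ when all edge probabilities are of one order and the condition number is bounded. We remove both restrictions by choosing the anchor vertices adaptively, at the same order of cost. The resulting error is governed by the best $m$ anchors in the network and can be polynomially smaller than uniform subsampling allows. A local lower bound shows that it is optimal, up to a constant, among all adaptive procedures with this budget. For homogeneous, well-conditioned networks we also determine the exact optimal constant and attain it. Every estimator based on a uniform vertex subsample misses this constant by a factor of at least $\sqrt2$.

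**Keywords:** Estimation; Adaptive sampling; Optimal design; Generalized random dot product graph model; Two-to-infinity norm.

## 1 Introduction

Spectral embedding is the standard way to estimate the latent positions of a low-rank network model. Its row-wise accuracy is well understood when the whole graph is processed (Rubin-Delanchy et al., 2022; Xie, 2024). For very large networks, one would prefer to inspect only a small part of the adjacency matrix.

Kumar et al. (2026) introduced `PredSub` for this purpose. It embeds the subgraph on $m$ uniformly chosen *anchor* vertices, then places every other vertex by regression on its edges to the anchors. Their main theorem bounds the two-to-infinity error by $O(\sqrt{\log n/m})$, and a companion theorem bounds the Frobenius error by $O(\sqrt{n/m})$. The hypotheses exclude heavy-tailed degrees and small communities. They also give no lower bound.

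Uniform anchors are wasteful in both excluded cases, because they rarely include hubs or members of a small community. We therefore propose `AdaSub`, which (1) embeds a small random pool of vertices, (2) searches successively larger pools for better anchors, and (3) predicts every vertex from the final anchors. The search reinforces itself: better anchors need fewer entries to assess a candidate, so more candidates can be assessed.

Our contributions are as follows.

1. Let $\Gamma(m)$ be the information carried by the best $m$ anchors, defined in (1) below. `AdaSub` estimates every latent position $x_i$ with error of order
$$\sqrt{\frac{\|x_i\|\log n}{\Gamma(m)}}+\frac{\log n}{\Gamma(m)}$$
(Theorem 1). No bound on the condition number or on the ratio of degrees is assumed. The rates of Kumar et al. are a special case.
2. Whenever all these errors are smaller than the positions themselves, no adaptive procedure improves them by more than a constant factor. This holds locally at each model (Theorem 2).
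3. For the homogeneous, well-conditioned models of Kumar et al., the optimal error is asymptotic to $\sqrt{2\log n/\mathcal I}$, where $\mathcal I$ is the value of a semidefinite program. A second procedure, `OptSub`, attains it while reading fewer entries than `PredSub` (Theorems 3 and 4).

Among related results, Levin et al. (2021) analyze out-of-sample embedding, and Chakraborty et al. (2025) combine embeddings of overlapping subgraphs. Neither adapts its sampling to the data. Yan and Levin (2023) prove minimax lower bounds for a fully observed graph. Yun and Proutiere (2014) and Basu et al. (2026) study adaptive queries for recovering community labels.

Adaptive sampling is known to relax incoherence in matrix completion (Krishnamurthy and Singh, 2013; Chen et al., 2015). The closest entrywise result is that of Stojanovic et al. (2024), who choose anchors by estimated leverage scores. Their sample size carries the fourth power of the condition number, and they sample the same entry repeatedly, which a single graph does not permit.

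Several of our ingredients are borrowed. Anchor selection uses D-optimal design (Kiefer and Wolfowitz, 1960; Wynn, 1970). Degree regularization follows Qin and Rohe (2013), and variance weighting follows Xie and Xu (2023). The three-group calibration resembles the multi-view identities of Anandkumar et al. (2012). The lower bound is a continuous relative of single-vertex arguments for exact recovery (Abbe et al., 2016).

Section 2 describes the procedures and Section 3 states the results. Section 4 works out two examples, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Notations

We write $\|M\|$, $\|M\|_F$ and $\|M\|_{2\to\infty}$ for the spectral norm, the Frobenius norm and the largest row norm. The $i$th row of $M$, viewed as a column vector, is $M_i$, and $\sigma_k(M)$ is the $k$th largest singular value. Let $J=I_{p,q}$ and $d=p+q$. The orthogonal group is $\mathbb O(d)$, and $\mathbb O(p,q)=\{Q:QJQ^\top=J\}$.

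The adjacency spectral embedding (ASE) of a rank-$d$ symmetric matrix $UDU^\top$ is $U|D|^{1/2}$, with positive eigenvalues listed first. The letters $c$ and $C$ denote positive constants that may change between lines.

### 2.2 Statistical framework

The adjacency matrix $A$ is symmetric with zero diagonal. Its entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent, and
$$P=XJX^\top,\qquad X=[x_1,\dots,x_n]^\top,\qquad \theta_i:=\|x_i\|.$$
The rank $d$ is fixed and known. The matrix $X$ is identified only up to $\mathbb O(p,q)$.

Fix an integer $1\le m\le n$. A *procedure* reads at most $nm$ vertex pairs and outputs an $n\times d$ matrix $\hat X$. Each pair may be chosen using earlier answers and external randomness. A procedure is *uniform* if it reads only pairs meeting a uniformly random set of $m$ vertices. `PredSub` is uniform and reads $nm-m(m+1)/2$ pairs.

We measure the quality of the best $h$ anchors by
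$$\Gamma(h):=\max\Big\{\lambda_{\min}(G(w)):w\in[0,1]^n,\ \sum_jw_j\le h\Big\},\qquad G(w):=\sum_jw_j\frac{x_jx_j^\top}{\theta_j}.\tag{1}$$
The function $\Gamma(h)$ is nondecreasing, and $\Gamma(h)/h$ is nonincreasing. Equal weights $w_j=m/n$ give
$$\Gamma_0:=\frac mn\Gamma(n)\le\Gamma(m).$$

### 2.3 Scalable estimation with `AdaSub`

The search uses a routine `Select`, constructed in Lemma 1. Given vectors $y_j$ spanning $\mathbb R^d$ and an integer $k$, it returns a set $S$ with $|S|\le k+d^2+1$ such that
$$\sum_jw_jy_jy_j^\top\preceq4d\sum_{j\in S}y_jy_j^\top\quad\text{whenever }0\le w_j\le1,\ \sum_jw_j\le k.\tag{2}$$
Property (2) is invariant under invertible linear maps. This lets us select anchors before knowing the latent coordinate system.

Define the schedule
$$f_t=\frac{2^{-t}}{32},\qquad h_t=\min\Big\{n,\frac{4^tm}{(t+1)^2}\Big\},\qquad k_t=f_th_t,\qquad \tau_t=\sqrt{\frac{\log n}{k_t}}.$$
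Let $T$ be the smallest $t\ge1$ with $h_t=n$.

**Algorithm 1 (`AdaSub`).**

1. **Splitting.** Assign vertices independently and uniformly to groups $H_1,H_2,H_3$. Each group contains disjoint pools $B_0,\dots,B_{T+1}$. Each vertex independently lands in pool $t$ of a given group with overall probability $f_t$. The rest of a group is its *reserve*.

2. **Anchor search.** In each group, put $S_{T+1}=B_{T+1}$. For $t=T,\dots,0$, read the pairs inside $S_{t+1}$ and between $B_t$ and $S_{t+1}$. Set
$$\hat\theta_j=\tau_t+\frac{\sum_{l\in S_{t+1}}A_{jl}}{\sqrt{\operatorname{edges}(S_{t+1})}}\quad(j\in B_t),\qquad\hat\Theta=\operatorname{diag}(\hat\theta_j),$$
where $\operatorname{edges}(S)$ counts the edges inside $S$.
   - If $t=T$, put $S_T=B_T$. Let $\hat U$ hold the $d$ leading eigenvectors, by modulus, of $\hat\Theta^{-1/2}A_{B_T}\hat\Theta^{-1/2}$. Obtain $V_T$ from $\hat\Theta^{-1/2}\hat U$ by shortening any row longer than $\sqrt{\tau_T/\log n}$ to that length.
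   - If $t<T$, compute $y_j=V_{t+1}^\top A_j$ for $j\in B_t$. Apply `Select` to the vectors $y_j/\hat\theta_j^{1/2}$ with $k=\lceil2k_t\rceil$, obtaining $S_t$. Let $U$ be an orthonormal column basis of the matrix with these selected vectors as rows, and put $V_t=\hat\Theta^{-1/2}U$ on $S_t$.

   Each $V_t$ is padded with zero rows outside $S_t$.

3. **Prediction.** Let $V^{(a)}$ be the matrix $V_0$ of group $a$, and let $\Psi_{ab}=V^{(a)\top}AV^{(b)}$. Define $Y$ by
$$Y_i^\top=A_i^\top V^{(1)}\quad(i\notin H_1),\qquad Y_i^\top=A_i^\top V^{(2)}\Psi_{32}^{-1}\Psi_{31}\quad(i\in H_1).$$
Let $\Psi$ be the symmetric part of $\Psi_{12}\Psi_{32}^{-1}\Psi_{31}$. Output $\hat P=Y\Psi^{-1}Y^\top$, in factored form, and its ASE $\hat X$.

The algorithm stops and returns zero if a step is undefined or if it would read more than $nm/4$ pairs.

### 2.4 Efficient estimation with `OptSub`

Each pair $\{i,j\}$ carries information about both endpoints, but `PredSub` uses most pairs for only one. To account for both, put
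$$v(x,y)=x^\top Jy\,(1-x^\top Jy),\qquad F_{ij}=\frac{x_jx_j^\top}{v(x_i,x_j)}.$$
A *design* is a symmetric array $w_{ij}\in[0,1]$ with zero diagonal and $\sum_{i<j}w_{ij}\le nm$. Define
$$\lambda_i(w):=\lambda_{\min}\Big(\sum_jw_{ij}F_{ij}\Big),\qquad\mathcal I=\mathcal I(X):=\max_{\text{designs }w}\ \min_i\lambda_i(w),\qquad\epsilon^*:=\sqrt{\frac{2\log n}{\mathcal I}}.\tag{3}$$

The routine `Refit` takes vectors $u_j$ and rates $\pi_{ij}\in[0,1]$. The rates need not be symmetric, but they vanish on the diagonal and on pairs already read. It draws one independent uniform variable $\zeta_{ij}=\zeta_{ji}$ per pair. For each vertex $i$ to be refitted, it reads $A_{ij}$ for $j\in N_i=\{j:\zeta_{ij}<\pi_{ij}\}$ and returns
$$\bar x_i=\arg\min_x\sum_{j\in N_i}\frac{(A_{ij}-x^\top Ju_j)^2}{v(u_i,u_j)}.$$

**Algorithm 2 (`OptSub`, with a small fixed $\delta>0$).**

1. **Pilot.** Run Algorithm 1 with $\lfloor\delta m\rfloor$ in place of $m$, obtaining $\tilde X$ and the signature $J$. Round each row to the nearest point $z_i$ of the grid $\delta\|\tilde X\|_{2\to\infty}\mathbb Z^d$. Vertices with equal $z_i$ form a *cell*.
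2. **Small cells.** Put $\ell_n=\min\{(n/m)^{1/2},(\log n)^{1/4}\}$. Refit the vertices in cells smaller than $n/\ell_n^2$, using the vectors $\tilde x_j$ and rate $\ell_nm/n$ on unread pairs. Call the results $u_i$, and put $u_i=\tilde x_i$ for all other vertices.
3. **Design.** For $Z=[z_1,\dots,z_n]^\top$, find a design $w$ of value at least $(1-\delta)\mathcal I(Z)$ whose entries depend only on the cells of $i$ and $j$.
4. **Final fit.** Let $r_i$ count the pairs containing $i$ read so far. Put $s_i=\sum_jw_{ij}$ and $\nu_i=\min\{n,s_i+r_i/\delta\}$. Refit all vertices using the vectors $u_j$ and, on unread pairs, the rates
$$\pi_{ij}=(1-6\sqrt\delta)\,w_{ij}+\sqrt\delta\,\nu_i/n.$$
Output the fitted vectors as the rows of $\hat X$.

The algorithm returns zero if a step is undefined or the budget would be exceeded.

**Remark 1. Computational complexity.** Following Kumar et al., count a rank-$d$ eigendecomposition of an $s\times s$ matrix as $O(s^2d)$ operations. For fixed $d$ and $\delta$, both algorithms then take expected time $O(nm+n\log n)$. This is $O(nm)$ under our assumptions.

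In Step 3 of Algorithm 2, concavity lets us average a design over permutations within cells. Only $O_\delta(1)$ variables remain, and a geometric grid search takes polylogarithmic time. After sorting each cell by $\nu_i$, the pairs to be read can be generated by geometric skips.

## 3 Theoretical Results

### 3.1 Estimation accuracy of `AdaSub`

**Assumption 1.** For constants $c_0,c_1>0$, we have $0<\theta_i\le c_0$ and $P_{ij}\ge c_1\theta_i\theta_j$ for all $i,j$.

**Assumption 2.** For a sufficiently large constant $C_0$ and all $h\in[m,n]$,
$$\Gamma(h)^2\ge C_0\,h\log n\,\sqrt{h/m}\,\log(eh/m).$$

**Assumption 3.** For constants $c_2,c_3>0$ and some $\rho_n\le1$, we have $c_2\rho_n\le P_{ij}\le\rho_n$ and $\sigma_1(P)/\sigma_d(P)\le c_3$. The matrix $X$ is the ASE of $P$.

**Assumption 4.** For a constant $c_4>0$, we have $P_{ij}\le1-c_4$ for all $i,j$.

Assumption 1 is a degree-corrected form of uniform sparsity, and it allows arbitrary ratios $\theta_i/\theta_j$. Assumption 2 asks that the *best* anchors at each scale rise above the noise. It holds whenever $\Gamma_0^2\ge2C_0m\log n$, but Section 4 shows that it can be much weaker.

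Assumption 3 is the model class of Kumar et al., and Theorem 1 does not require it. It implies Assumption 1. Together with $m\rho_n\ge C\log n$, it implies Assumption 2. Assumption 4 keeps the information per pair bounded.

**Theorem 1.** *Fix $c>0$. There are constants $C_0,C,n_0$, depending only on $c,d,c_0,c_1$, such that the following holds under Assumptions 1 and 2 for $n\ge n_0$. With probability at least $1-n^{-c}$, Algorithm 1 recovers $(p,q)$, and there is $Q\in\mathbb O(p,q)$ with*
$$\|(\hat XQ-X)_i\|\le C\left(\sqrt{\frac{\theta_i\log n}{\Gamma(m)}}+\frac{\log n}{\Gamma(m)}\right)\quad\text{for every }i,\tag{4}$$
$$\|\hat XQ-X\|_F\le C\sqrt{\frac{\sum_i\theta_i}{\Gamma(m)}}.\tag{5}$$

If $b_i$ denotes the right side of (4), it follows that $|\hat P_{ij}-P_{ij}|\le\theta_ib_j+b_i\theta_j+b_ib_j$. The rates of Kumar et al. are recovered as follows.

**Corollary 1.** *Suppose Assumption 3 holds and $m\rho_n\ge C'\log n$ for a large enough constant $C'$. With probability at least $1-n^{-c}$, there is $W\in\mathbb O(d)\cap\mathbb O(p,q)$ with*
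$$\|\hat XW-X\|_{2\to\infty}\le C\sqrt{\frac{\log n}{m}},\qquad\|\hat XW-X\|_F\le C\sqrt{\frac nm}.$$

When $m\rho_n<C'\log n$, the zero matrix already has error $O(\sqrt{\rho_n})=O(\sqrt{\log n/m})$. Corollary 1 therefore covers the whole range in which that two-to-infinity rate is informative.

Our lower bounds are local to a given model and allow any linear alignment.

**Definition 1.** Radii $\epsilon_1,\dots,\epsilon_n$ are *unattainable at $X$* for a class of procedures if there is a constant $K$ with the following property. Draw the rows $x_i'$ of $X'$ independently and uniformly from the balls of radius $K\epsilon_i$ around $x_i$, and generate $A$ from $X'JX'^\top$. Then every sequence of procedures in the class, even if given $X$, satisfies
$$\mathbb P\big(\exists R\in\mathbb R^{d\times d}:\ \|(\hat XR-X')_i\|\le\epsilon_i\text{ for all }i\big)\to0.$$

In particular, each procedure fails with probability tending to one at some $X'$ in these balls.

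**Theorem 2.** *Under Assumptions 1 and 4 there is a constant $c>0$ such that the following hold.*

*(a) If $\Gamma(m)^2\ge m\log n$ and $\min_i\theta_i\,\Gamma(m)\ge\log n$, then the radii $\epsilon_i=c\sqrt{\theta_i\log n/\Gamma(m)}$ are unattainable at $X$ for the class of all procedures.*

*(b) If $m\le n/2$ and the same two inequalities hold for $\Gamma_0$, then the radii $\epsilon_i=c\sqrt{\theta_i\log n/\Gamma_0}$ are unattainable at $X$ for uniform procedures.*

**Remark 2. The bounds match.** The first condition in (a) follows from Assumption 2. The second says that the bound (4) is $O(\theta_i)$ for every vertex, and it makes the first term of (4) dominant. Under Assumption 2, Theorem 1 also applies to the perturbed models $X'$; see Section A.3. Thus (4) is locally minimax, and adaptivity gains a factor of order at least $\sqrt{\Gamma(m)/\Gamma_0}$ in the setting of (b).

### 3.2 Exact optimality of `OptSub`

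In this subsection, Assumptions 3 and 4 hold and
$$m\rho_n/\log n\to\infty,\qquad m/n\to0.\tag{6}$$
Then $\mathcal I\asymp m$, so the remaining question is the constant in front of $\sqrt{\log n/m}$.

**Theorem 3.** *Fix $\eta>0$ and a sufficiently small $\delta>0$. With probability tending to one, Algorithm 2 reads at most $(1-\sqrt\delta)nm$ pairs and*
$$\min_{W\in\mathbb O(d)}\|\hat XW-X\|_{2\to\infty}\le(1+\eta)\,\epsilon^*.$$

**Theorem 4.** *Fix $\eta\in(0,1)$. The common radius $(1-\eta)\epsilon^*$ is unattainable at $X$ for the class of all procedures. The common radius $(1-\eta)\sqrt2\,\epsilon^*$ is unattainable at $X$ for uniform procedures.*

**Remark 3. `OptSub` vs. `PredSub`.** The improvement is strict at every model covered by this subsection. `OptSub` reads fewer pairs than `PredSub`, and no reprocessing of the entries read by `PredSub` can close the gap.

## 4 Examples

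Fix a nonsingular symmetric $d\times d$ matrix with entries in $(0,1)$, where $d\ge2$, and write its entries as $\beta_a^\top J\beta_b$. Let $g(i)$ be the community of vertex $i$.

**A small community.** Let $x_i=\sqrt{\rho_n}\,\beta_{g(i)}$, and let $n_1$ be the smallest community size. Then
$$\Gamma(h)\asymp\sqrt{\rho_n}\min(h,n_1),\qquad\Gamma_0\asymp\sqrt{\rho_n}\,mn_1/n.$$
Assumption 2 holds if $m\rho_n\ge C\log n$ and $\rho_nn_1^2\ge Cn^{3/2}m^{-1/2}\log n\,\log(en/m)$. Theorem 1 then gives error $O(\sqrt{\log n/\min(m,n_1)})$.

For example, take $\rho_n=1$ and $n_1\asymp n^{4/5}$.

- If $m\asymp n^{4/5}$, then `AdaSub` has error $O(n^{-2/5}\sqrt{\log n})$. By Theorem 2(a) with $m=n$, reading the whole graph would not improve this rate. Uniform procedures cannot beat the order $n^{-3/10}\sqrt{\log n}$.
- If $m\asymp\log^2n$, then `AdaSub` is still uniformly consistent. A uniform subsample misses the small community with probability tending to one.

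**Power-law degrees.** Assign communities cyclically. Let $x_i=\sqrt{\rho_n}\,(n/i)^\alpha\beta_{g(i)}$, with $0<\alpha<1/4$ and $\rho_n\le n^{-2\alpha}$. Then $\Gamma(h)\asymp\sqrt{\rho_n}\,n^\alpha h^{1-\alpha}$ for $d\le h\le n$. If $m\rho_n(n/m)^\alpha\ge C\log n$, Assumption 2 holds and
$$\|(\hat XQ-X)_i\|\le C\Big(\frac mi\Big)^{\alpha/2}\sqrt{\frac{\log n}{m}},\qquad\|\hat XQ-X\|_F\le C\Big(\frac nm\Big)^{(1-\alpha)/2}.$$

Take $\alpha=1/5$, $\rho_n=n^{-2/5}$ and $m\asymp n^{1/3}$. Every position is then estimated with vanishing relative error. Yet $m\rho_n\to0$, so almost all vertices have no neighbor in a uniform subsample.

## 5 Discussion

With a budget of $nm$ entries, the attainable row-wise accuracy is determined by the best anchors in the network. Under Assumption 2, finding them adds nothing to the order of the cost.

We have not shown that Assumption 2 is necessary, and the exact constant is established only under Assumption 3. Optimality in Theorem 2 concerns row errors normalized by $\sqrt{\theta_i}$, which is equivalent to the two-to-infinity norm when degrees are comparable. We do not claim that (5) is optimal. Our results also do not cover the Frobenius bound of Kumar et al. in the window $\log m\lesssim m\rho_n\ll\log n$. Finally, the schedule was chosen to simplify the proofs, and its finite-sample performance has not been studied.

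## References

- Abbe, E., Bandeira, A. S. and Hall, G. (2016). Exact recovery in the stochastic block model. *IEEE Trans. Inform. Theory* 62.
- Anandkumar, A., Hsu, D. and Kakade, S. M. (2012). A method of moments for mixture models and hidden Markov models. *COLT*.
- Basu, S., Mukherjee, M., Oettershagen, L. and Thejaswi, S. (2026). Query-limited community recovery in stochastic block models. arXiv:2606.02055.
- Chakraborty, K., Sengupta, S. and Chen, Y. (2025). Scalable estimation and two-sample testing for large networks via subsampling. *J. Comput. Graph. Statist.*
- Chen, Y., Bhojanapalli, S., Sanghavi, S. and Ward, R. (2015). Completing any low-rank matrix, provably. *JMLR* 16.
- Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7.
- Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12.
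- Krishnamurthy, A. and Singh, A. (2013). Low-rank matrix and tensor completion via adaptive sampling. arXiv:1304.4672.
- Kumar, A., Tang, M. and Sengupta, S. (2026). Predictive subsampling for scalable inference in large networks. arXiv:2602.16041.
- Levin, K., Roosta, F., Tang, M., Mahoney, M. W. and Priebe, C. E. (2021). Limit theorems for out-of-sample extensions of the adjacency and Laplacian spectral embeddings. *JMLR* 22.
- Qin, T. and Rohe, K. (2013). Regularized spectral clustering under the degree-corrected stochastic blockmodel. *NeurIPS*.
- Rubin-Delanchy, P., Cape, J., Tang, M. and Priebe, C. E. (2022). A statistical interpretation of spectral embedding: the generalised random dot product graph. *J. R. Stat. Soc. B* 84.
- Stojanovic, S., Jedra, Y. and Proutiere, A. (2024). Model-free low-rank reinforcement learning via leveraged entry-wise matrix estimation. arXiv:2410.23434.
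- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Wynn, H. P. (1970). The sequential generation of D-optimum experimental designs. *Ann. Math. Statist.* 41.
- Xie, F. (2024). Entrywise limit theorems for eigenvectors of signal-plus-noise matrix models with weak signals. *Bernoulli* 30.
- Xie, F. and Xu, Y. (2023). Efficient estimation for random dot product graphs via a one-step procedure. *JASA* 118.
- Yan, H. and Levin, K. (2023). Minimax rates for latent position estimation in the generalized random dot product graph. arXiv:2307.01942.
- Yun, S.-Y. and Proutiere, A. (2014). Community detection via random and adaptive sampling. *COLT*.

## Appendix

Write $E=A-\mathbb EA$ and $\rho=\rho_n$. "With high probability" (w.h.p.) means with probability at least $1-n^{-c'}$, for any prescribed constant $c'$. Given the model and the history of a procedure, the unread entries remain independent Bernoulli variables. We first collect three known results and five lemmas.

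**Result 1 (Bernstein; Tropp, 2012).** For independent centered symmetric $k\times k$ matrices with $\|Z_l\|\le R$, put $\sigma^2=\|\sum_l\mathbb EZ_l^2\|$. Then
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_lZ_l\Big)\ge s\Big)\le k\exp\Big(-\frac{s^2}{2\sigma^2+2Rs/3}\Big).$$

**Result 2 (Chernoff; Tropp, 2012).** For independent positive semidefinite $d\times d$ matrices with $\|Z_l\|\le R$, put $\mu=\lambda_{\min}(\sum_l\mathbb EZ_l)$. For $\eta\in(0,1)$,
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_lZ_l\Big)\le(1-\eta)\mu\Big)\le d\,e^{-\eta^2\mu/(2R)}.$$

**Result 3 (Davis and Kahan, 1970).** Let $M$ and $\hat M$ be symmetric, with $M$ of rank $d$ and $\|\hat M-M\|\le\sigma_d(M)/4$. Let $\hat U$ hold the $d$ leading eigenvectors of $\hat M$ by modulus. Then some orthonormal basis $U$ of the range of $M$ satisfies $\|\hat U-U\|_F\le C\sqrt d\,\|\hat M-M\|/\sigma_d(M)$.

We also record the consequences of Assumption 3. It gives $\sigma_d(P)\asymp\sigma_1(P)\asymp n\rho$ and
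$$P_{ii}\le\theta_i^2=|P|_{ii}\le(P^2)_{ii}/\sigma_d(P),$$
where $|P|=(P^2)^{1/2}$. Hence
$$\theta_i\asymp\sqrt\rho,\qquad cn\rho I\preceq X^\top X\preceq n\rho I,\qquad\Gamma(h)\asymp h\sqrt\rho\quad(h\le n).\tag{7}$$

**Lemma 1.** *For $N$ vectors spanning $\mathbb R^d$, a set with $|S|\le k+d^2+1$ satisfying (2) can be found in $O_d(N\log(2N))$ operations.*

*Proof.* If $k\ge N$, take all vectors. Otherwise write $M(u)=\sum_ju_jy_jy_j^\top$ and start from $u_j=k/N$.

Let $S'$ index the $k$ largest values of $y_j^\top M(u)^{-1}y_j$. If their sum exceeds $4d$, replace $u$ by $(1-\frac1{2d})u+\frac1{2d}\mathbf 1_{S'}$. This multiplies $\det M(u)$ by at least
$$\Big(1-\frac1{2d}\Big)^d\Big(1+\frac{4d}{2d}\Big)\ge\frac32.$$
The determinant never exceeds $(N/k)^d$ times its initial value, so there are $O(d\log N)$ updates. At termination, $\operatorname{tr}(M(u)^{-1}M(w))\le4d$ for every admissible $w$. Thus $M(w)\preceq4dM(u)$.

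The pairs $(1,y_jy_j^\top)$ lie in a space of dimension at most $d^2+1$. While $d^2+2$ coordinates of $u$ are fractional, move them along a linear dependence until one reaches $0$ or $1$. This preserves $M(u)$ and $\sum_ju_j=k$. Take $S$ to be the final support of $u$. ∎

**Lemma 2.** *Under Assumption 3, suppose $\|\bar X-X\|\le\beta\sqrt{n\rho}$ with $\beta$ sufficiently small. Let $\hat X$ be the ASE of $\bar XJ\bar X^\top$. Then $\hat XW=\bar X(I+\Delta)$ for some $W\in\mathbb O(d)\cap\mathbb O(p,q)$ and $\|\Delta\|\le C\beta$.*

*Proof.* Write $\bar X=\hat XQ$ with $Q\in\mathbb O(p,q)$. Put $N=Q^\top Q$ and $\bar G=\bar X^\top\bar X$. Since $\hat X^\top\hat X$ commutes with $J$,
$$NJ\bar GJN=\bar G,\qquad NJN=J.$$
If $Na=sa$, then $s^2a^\top J\bar GJa=a^\top\bar Ga$. Both $\bar G$ and $J\bar GJ$ are within $C\beta n\rho$ of the diagonal matrix $X^\top X$. By (7), $s=1+O(\beta)$.

The matrix $W=QN^{-1/2}$ is orthogonal. It lies in $\mathbb O(p,q)$ because $JNJ=N^{-1}$. Finally, $\hat XW=\bar XN^{-1/2}$. ∎

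Call an array $(F_{ij})_{i\ne j}$ of positive semidefinite matrices *regular* if $\|F_{ij}\|\le C'$ and $\sum_{j\ne i}F_{ij}\succeq c'nI$ for all $i$, with fixed constants $c',C'>0$. Under Assumptions 3 and 4, the array in (3) is regular by (7).

**Lemma 3.** *Let $m=o(n)$, and define $\mathcal I$ by (3) for a regular array. For large $n$:*

*(a) $\mathcal I\asymp m$.*

*(b) For every design $w$ and $\gamma\in(0,1/2]$, more than $\gamma n$ vertices satisfy $\lambda_i(w)\le(1+C\gamma)\mathcal I$.*

*(c) If two regular arrays differ in each entry by at most $\delta\le1/16$ in spectral norm, their values differ by at most $C\sqrt\delta\,m$.*

*Proof.* Call $\sum_jw_{ij}$ the degree of $i$. Degrees sum to at most $2nm$, which gives $\mathcal I\le2C'm$. The design $w_{ij}=2m/n$ gives $\mathcal I\ge2c'm$. This proves (a).

Let $|B|\le\gamma n$ and $\lambda=\min_{i\notin B}\lambda_i(w)$. Some vertex outside $B$ has degree at most $4m$, so $\lambda\le4C'm$. Put $L'=4C'/c'$, and raise every weight on a pair meeting $B$ to at least $L'm/n$. All vertices now have value at least $\lambda$, and the total weight is at most $(1+L'\gamma)nm$. Rescaling gives
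$$\min_{i\notin B}\lambda_i(w)\le(1+L'\gamma)\mathcal I.\tag{8}$$
This proves (b).

For (c), take an optimal design for one array. Let $B$ contain the at most $2\sqrt\delta\,n$ vertices of degree above $m/\sqrt\delta$. Outside $B$, changing the array changes $\lambda_i$ by at most $\sqrt\delta\,m$. Apply (8) to the other array, then exchange their roles. ∎

**Lemma 4.** *Suppose Assumptions 3 and 4 and condition (6) hold, and $\max_j\|u_j-x_j\|=o(\sqrt\rho)$. Suppose every refitted vertex satisfies $\lambda_i:=\lambda_i(\pi)\ge\gamma\max(m,\sum_j\pi_{ij})$ for a fixed $\gamma>0$. For each fixed $\eta>0$, with probability tending to one, all refitted vertices satisfy*
$$\|\bar x_i-x_i\|\le(1+\eta)\sqrt{\frac{2\log n}{\lambda_i}}+C\Big(\frac1{\lambda_i}\sum_j\pi_{ij}\|u_j-x_j\|^2\Big)^{1/2}.$$

*Proof.* Put $\hat v_{ij}=v(u_i,u_j)$ and $\Sigma_i=\sum_{j\in N_i}u_ju_j^\top/\hat v_{ij}$. Uniformly in $i,j$, we have $\hat v_{ij}=(1+o(1))v(x_i,x_j)\asymp\rho$ and $u_ju_j^\top/\hat v_{ij}=F_{ij}+o(1)$. Result 2 gives $\lambda_{\min}(\Sigma_i)\ge(1-o(1))\lambda_i$ w.h.p. The normal equations are
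$$J(\bar x_i-x_i)=\Sigma_i^{-1}\sum_{j\in N_i}\frac{u_jE_{ij}}{\hat v_{ij}}+\Sigma_i^{-1}\sum_{j\in N_i}\frac{u_j(x_j-u_j)^\top Jx_i}{\hat v_{ij}}.$$

Given $N_i$, the inner product of the first term with a unit vector is a sum of independent centered variables. Its variance is at most $(1+o(1))/\lambda_i$, and its summands are at most $C/(\lambda_i\sqrt\rho)$. Since $\lambda_i\rho/\log n\to\infty$, Result 1 shows that it exceeds $(1+\eta/2)\sqrt{2\log n/\lambda_i}$ with probability at most $n^{-(1+\eta/2)^2+o(1)}$. Take a union bound over $i$ and a sufficiently fine fixed net of the sphere.

By Cauchy–Schwarz, the squared norm of the second term is at most $C\lambda_i^{-1}\sum_{j\in N_i}\|u_j-x_j\|^2$. By Result 1, this last sum is w.h.p. at most $2\sum_j\pi_{ij}\|u_j-x_j\|^2+o(\log n)$. The $o(\log n)$ term is absorbed into $\eta$. ∎

For the last lemma, work in the experiment of Definition 1, with all off-diagonal probabilities in $(0,1)$. Let $\mathcal B_i$ be the ball of radius $K\epsilon_i$ around $x_i$. Let $N_i$ be the set of $j$ for which $\{i,j\}$ is read.

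Condition on the procedure's history, including its randomness, and on all $x_j'$ with $j\ne i$. The query rule contributes no factor to the likelihood. So $x_i'$ has conditional density $\mu_i\propto e^{\mathcal L_i}$ on $\mathcal B_i$, where
$$\mathcal L_i(x)=\sum_{j\in N_i}\big\{A_{ij}\log(x^\top Jx_j')+(1-A_{ij})\log(1-x^\top Jx_j')\big\}.$$
Define the curvature
$$\chi_i=\min_{\|a\|=1}\max_{x\in\mathcal B_i}\{-a^\top\nabla^2\mathcal L_i(x)a\}.$$

**Lemma 5.** *Fix $\gamma,\eta\in(0,1)$ and take $K=8d/\gamma$. Suppose that, with probability tending to one, at least $\gamma n$ vertices satisfy $\epsilon_i^2\chi_i\le2(1-\eta)\log n$. Then the probability in Definition 1 tends to zero.*

*Proof.* Let $\mathcal B_i^\circ$ be the concentric ball of radius $(K-2)\epsilon_i$. Call $i$ *uncertain* if it satisfies the curvature bound and $\mu_i(\mathcal B_i^\circ)\ge1/\log n$.

The events $x_i'\notin\mathcal B_i^\circ$ are independent, each with probability at most $2d/K=\gamma/4$. Also,
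$$\mathbb P\big(x_i'\in\mathcal B_i^\circ,\ \mu_i(\mathcal B_i^\circ)<1/\log n\big)\le1/\log n.$$
Hence the event $\mathcal U$ that at least $\gamma n/2$ vertices are uncertain has probability tending to one.

*Step 1: one vertex.* We claim that, for uncertain $i$ and any ball $B$ of radius $(1+\eta/4)\epsilon_i$,
$$\mu_i(B^c)\ge n^{-1+\eta/4}.\tag{9}$$
Let $g$ have length $(1+\eta/3)\epsilon_i$ and a direction attaining $\chi_i$. Put $s=(\log n)^{-1/2}$. Let $\mathcal G$ be the set of $x\in\mathcal B_i^\circ$ such that $\mu_i(x\pm sg)\le4\mu_i(x)\log n$ for both signs. Since $\mu_i$ integrates to one, each sign excludes mass at most $1/(4\log n)$. Thus $\mu_i(\mathcal G)\ge1/(2\log n)$.

For $x\in\mathcal G$, the function $\phi(r)=\mathcal L_i(x+rg)$ satisfies $\phi''\ge-2(1-\eta/3)\log n$ on $[-1,1]$. Taylor's inequality at $r=\pm s$ gives
$$|\phi'(0)|\le\{1+\log(4\log n)\}\sqrt{\log n}=o(\log n).$$
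Taylor's inequality at $r=\pm1$ then gives $\mu_i(x\pm g)\ge n^{-1+\eta/3-o(1)}\mu_i(x)$. At least one of $x\pm g$ lies outside $B$. Integrating over $\mathcal G$ yields $2\mu_i(B^c)\ge n^{-1+\eta/3-o(1)}\mu_i(\mathcal G)$, which proves (9).

*Step 2: all vertices.* Let $Y$ be any matrix determined by the history. Call row $i$ wrong if $\|Y_i-x_i'\|>(1+\eta/4)\epsilon_i$. Let $O_0$ be the event that no row is wrong, and $O_i$ the event that only row $i$ is wrong. Conditioning as in the definition of $\mu_i$, (9) gives
$$\mathbb P(O_i)\ge n^{-1+\eta/4}\,\mathbb P(O_0,\ i\text{ uncertain}).$$
The events $O_i$ are disjoint. Summing over $i$ shows that $\mathbb P(O_0\cap\mathcal U)\le2n^{-\eta/4}/\gamma$.

*Step 3: alignment.* Use the norm $\max_i\|M_i\|/\epsilon_i$. A successful matrix $\hat XR$ lies within $K+1$ of $X$, in a linear space of dimension at most $d^2$. This set of candidates is determined by the history, and it has an $(\eta/4)$-net of size bounded in terms of $K,d,\eta$. Apply Step 2 to each net point and take a union bound. ∎

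To apply Lemma 5 we need to bound $\chi_i$. Suppose Assumptions 1 and 4 hold and $\beta:=\max_iK\epsilon_i/\theta_i$ is small. On the support of the prior, each edge probability and its complement change by factors $1+O(\beta)$. Put
$$\omega_{ij}=\frac{A_{ij}}{P_{ij}^2}+\frac{1-A_{ij}}{(1-P_{ij})^2},\qquad D_i(a)=\sum_{j\in N_i}\big(\omega_{ij}-\mathbb E[\omega_{ij}\mid X']\big)(a^\top x_j')^2.$$
We have $\mathbb E[\omega_{ij}\mid X']\le(1+C\beta)/v(x_i,x_j)$ and $\mathbb E[\omega_{ij}^2\mid X']\le C(\theta_i\theta_j)^{-3}$. Differentiating $\mathcal L_i$ twice in direction $Ja$ gives, for every unit vector $a$,
$$\chi_i\le(1+C\beta)\Big\{\sum_{j\in N_i}\frac{(a^\top x_j')^2}{v(x_i,x_j)}+|D_i(a)|\Big\}.\tag{10}$$
For fixed $a$ and given $X'$, the sum $D_i(a)$ is a martingale in the order of reading. Therefore
$$\mathbb ED_i(a)^2\le C\theta_i^{-3}\,\mathbb E\,\xi_i(a),\qquad\xi_i(a):=\sum_{j\in N_i}\frac{(a^\top x_j')^2}{\theta_j}.\tag{11}$$

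### A.1 Proof of Theorem 1

**The schedule.** Put $\gamma_t=f_t\Gamma(h_t)$. Since $1\le h_{t+1}/h_t\le4$, the ratios $k_{t+1}/k_t$ and $\gamma_{t+1}/\gamma_t$ lie in $[1/2,2]$.

For $t<T$, we have $\sqrt{h_t/m}=2^t/(t+1)$ and $\log(eh_t/m)\ge(t+1)/3$. Assumption 2 thus gives $\gamma_t^2\ge C_0k_t\log n/96$. The ratio bounds extend this to $t=T,T+1$, with a further factor $1/64$. With $L=\sqrt{C_0}/80$,
$$\gamma_t\ge L\sqrt{k_t\log n}=Lk_t\tau_t=L\log n/\tau_t\qquad(0\le t\le T+1).\tag{12}$$
Since $\gamma_t\le c_0k_t$, both $k_t$ and $\gamma_t$ are at least $cL^2\log n$. We choose $L$ last, and no other constant below depends on it. There are $O(\log n)$ rounds, so union bounds over rounds and vertices are harmless.

Let $w^{(t)}$ be an optimizer for $\Gamma(h_t)$, set to zero outside $B_t$. By Results 1 and 2, w.h.p. every pool satisfies
$$|B_t|\le2f_tn,\qquad\sum_jw_j^{(t)}\le2k_t,\qquad\lambda_{\min}(G(w^{(t)}))\ge\gamma_t/2.\tag{13}$$
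Condition on such a splitting. Then $|S_t|\le3k_t$ in every round.

**The budget.** For $t\ge1$, the pairs inside $S_t$ and between $B_{t-1}$ and $S_t$ number at most
$$\tfrac92k_t^2+6f_{t-1}nk_t\le\frac{33\,nm}{2048\,(t+1)^2}.$$
Summing over rounds and groups gives at most $nm/32$. Prediction reads at most $3nk_0+9k_0^2$ further pairs. The total is below $nm/4$.

**The induction.** Work in one group. We show, for $t=T,\dots,0$, that w.h.p.
$$\sum_j\theta_j(V_t)_j(V_t)_j^\top\preceq C_1I,\qquad\sigma_d(X^\top V_t)^2\ge b\gamma_t,\qquad\|V_t\|_{2\to\infty}^2\le\frac{\tau_t}{\log n}.\tag{14}$$
Here $C_1$ depends only on $c_1$, and $b=1/(256dC_1)$.

If $V$ satisfies the first inequality, and $A_{ij}$ is an unread off-diagonal entry for all $j$ in its support, Result 1 gives w.h.p.
$$\|V^\top E_i\|\le C\big(\sqrt{\theta_i\log n}+\|V\|_{2\to\infty}\log n\big).\tag{15}$$

*Degree estimates.* Put $S=S_{t+1}$ and $\theta(S)=\sum_{j\in S}\theta_j$. We have $\theta(S)\ge c\gamma_t$. For $t+1\ge T$ this follows from (13). Otherwise, the induction hypothesis and Cauchy–Schwarz give
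$$b\gamma_{t+1}\le\|X^\top V_{t+1}\|^2\le C_1\theta(S).$$

The set $S$ is chosen without using pairs inside it or between it and $B_t$. By Assumption 1, $\operatorname{edges}(S)$ has mean in $[c_1\theta(S)^2/4,\ \theta(S)^2/2]$. By Result 1, it is w.h.p. within a factor two of that mean. The number of neighbors of $j$ in $S$ has mean $\mu\in[c_1\theta_j\theta(S),\ \theta_j\theta(S)]$, and w.h.p. lies between $\mu/2-C\log n$ and $2\mu+C\log n$.

By (12), $\log n/\theta(S)\le C\tau_t/L$. So, for large $L$,
$$C_1^{-1}(\theta_j+\tau_t)\le\hat\theta_j\le C_1(\theta_j+\tau_t)\qquad(j\in B_t),\tag{16}$$
with $C_1$ depending only on $c_1$. The first part of (14) follows, because $\|\hat\Theta^{1/2}V_t\|\le1$ by construction.

Replacing $\theta_j$ by $\theta_j+\tau_t$ in the denominator changes $x_jx_j^\top/\theta_j$ by at most $\tau_t$ in norm. Hence (12), (13) and (16) give
$$\lambda_{\min}\Big(\sum_jw_j^{(t)}\frac{x_jx_j^\top}{\hat\theta_j}\Big)\ge\frac{\gamma_t/2-2k_t\tau_t}{C_1}\ge\frac{\gamma_t}{4C_1}.\tag{17}$$

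*The first round, $t=T$.* Let $X^*=\hat\Theta^{-1/2}X_{B_T}$. By (17), $\sigma_d(X^*JX^{*\top})\ge\sigma_d(X^*)^2\ge\gamma_T/(4C_1)$.

Given $\hat\Theta$, the entries of $\hat\Theta^{-1/2}A_{B_T}\hat\Theta^{-1/2}$ above the diagonal are independent. They have variance at most $C_1^2$ and size at most $1/\tau_T$. The missing diagonal contributes $O(1)$. Since $|B_T|\le2k_T$, Result 1 bounds the distance from $X^*JX^{*\top}$ by
$$C\big(\sqrt{k_T\log n}+\log n/\tau_T\big)\le C\gamma_T/L.$$
Result 3 gives an orthonormal basis $U$ of the range of $X^*$ with $\|\hat U-U\|_F\le1/2$. Its rows satisfy
$$\|U_j\|^2\le\frac{\|X_j^*\|^2}{\sigma_d(X^*)^2}\le\frac{C\hat\theta_j}{\gamma_T}\le\frac{\hat\theta_j\tau_T}{\log n}.$$
Thus shortening projects each row of $\hat U$ onto a ball containing the corresponding row of $U$. It follows that $\|\hat\Theta^{1/2}V_T-U\|_F\le1/2$, and so $\sigma_d(X^\top V_T)\ge\sigma_d(X^*)/2$. This proves (14) for $t=T$.

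*Later rounds, $t<T$.* Let $M=JX^\top V_{t+1}$, so that $\sigma_d(M)^2\ge b\gamma_t/2$. For $j\in B_t$,
$$M^{-\top}y_j=x_j+e_j,\qquad e_j=M^{-\top}V_{t+1}^\top E_j.$$
By (12) and (14)–(16),
$$\|e_j\|^2\le\frac{C\hat\theta_j\log n}{\gamma_t}\le\frac{C\hat\theta_j\tau_t}{L}.$$
For large $L$, this gives $\|e_j\|\le\hat\theta_j$. It also gives, for all nonnegative weights of total at most $3k_t$,
$$\sum_jw_j\frac{\|e_j\|^2}{\hat\theta_j}\le\frac{C\gamma_t}{L^2}\le b\gamma_t.\tag{18}$$

Let $Z^*$ have rows $(x_j+e_j)/\hat\theta_j^{1/2}$. Combining (17) and (18),
$$\sigma_d\big(\operatorname{diag}(w^{(t)})^{1/2}Z^*\big)^2\ge\frac{\gamma_t}{16C_1}.$$
Property (2) is invariant under $M$, so the selected set satisfies
$$\sigma_d(Z^*_{S_t})^2\ge\frac{\gamma_t}{64dC_1}=4b\gamma_t.$$
The matrix $U$ in the algorithm is an orthonormal basis of the range of $Z^*_{S_t}$. Applying (18) with the indicator of $S_t$ gives
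$$\sigma_d(X^\top V_t)\ge\sigma_d(Z^*_{S_t})-\sqrt{b\gamma_t}\ge\sqrt{b\gamma_t}.$$
Finally,
$$\|(V_t)_j\|^2\le\frac{\|x_j+e_j\|^2}{\hat\theta_j^2\,\sigma_d(Z^*_{S_t})^2}\le\frac C{\gamma_t}\le\frac{\tau_t}{\log n}.\tag{19}$$
This closes the induction, with the same constants $b$ and $C_1$ in every round.

**Prediction.** Write $\Gamma=\Gamma(m)=32\gamma_0$ and $M_a=JX^\top V^{(a)}$. By (14) and (19),
$$\sigma_d(M_a)^2\ge c\Gamma,\qquad\|V^{(a)}\|_{2\to\infty}^2\le C/\Gamma.$$
No pair between different groups has been read during the searches.

For $a\ne b$, each entry of $V^{(a)\top}EV^{(b)}$ has variance at most $C_1^2$ and summands at most $C/\Gamma$. Since $\Gamma\ge\log n$, Result 1 gives
$$\Psi_{ab}=M_a^\top(J+\Delta_{ab})M_b,\qquad\|\Delta_{ab}\|\le\frac{C\sqrt{\log n}}{\Gamma}\le\frac C{\sqrt\Gamma}=o(1).$$
Consequently,
$$\Psi_{32}^{-1}\Psi_{31}=M_2^{-1}(I+\Delta')M_1,\qquad\Psi=M_1^\top(J+\Delta)M_1,$$
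where $\Delta$ is symmetric and $\|\Delta\|+\|\Delta'\|\le C/\sqrt\Gamma$.

Define $R=(I+J\Delta)^{-1/2}$ by its power series. Then $JR^\top=RJ$, so $RJR^\top=(J+\Delta)^{-1}$. Therefore $\hat P=\bar XJ\bar X^\top$ with $\bar X=YM_1^{-1}R$. The matrix $Y$ has full column rank, because $V^{(3)\top}Y=\Psi_{31}$ is invertible. Hence $\hat P$ has signature $(p,q)$, and $\bar X=\hat XQ$ for some $Q\in\mathbb O(p,q)$.

Put $e_i=M_a^{-\top}V^{(a)\top}E_i$, with $a=2$ for $i\in H_1$ and $a=1$ otherwise. The identities above give
$$\|\bar X_i-x_i\|\le2\|e_i\|+\frac{C\theta_i}{\sqrt\Gamma}\le2\|e_i\|+C\sqrt{\frac{\theta_i}{\Gamma}}.\tag{20}$$
Bounding $e_i$ by (15) proves (4).

Given the searches, the $e_i$ are independent within $H_1$ and within its complement. They satisfy $\mathbb E\|e_i\|^2\le C\theta_i/\Gamma$, and w.h.p. $\|e_i\|^2\le C\log n/\Gamma$. Truncating at this level and applying Result 1 gives
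$$\sum_i\|e_i\|^2\le\frac C\Gamma\Big(\sum_i\theta_i+\log^2n\Big).$$
Since $\sum_i\theta_i\ge\Gamma(n)\ge\sqrt n$, the term $\log^2n$ can be dropped. Together with (20), this proves (5). ∎

### A.2 Proof of Corollary 1

By (7), Assumption 1 holds. Assumption 2 follows from (7), $m\rho\ge C'\log n$ and the inequality $\log(eu)\le2\sqrt u$ for $u\ge1$. Theorem 1 then gives both bounds for $\bar X=\hat XQ$.

Apply Lemma 2 with $\beta=C/\sqrt{m\rho}$. Replacing $Q$ by $W$ moves each row by at most $C\beta\sqrt\rho=C/\sqrt m$, which preserves both bounds. ∎

### A.3 Proof of Theorem 2

We use Lemma 5 with $\gamma=1/3$, $\eta=1/2$ and $K=24d$.

(a) Write $\Gamma=\Gamma(m)$. Since $\theta_i\Gamma\ge\log n$, we have $\beta\le Kc$, which is small for small $c$.

Apply Lemma 1 to the vectors $x_j/\sqrt{\theta_j}$ with $k=m$. Let $a$ be a unit eigenvector for the smallest eigenvalue of $G(\mathbf 1_S)$. That eigenvalue is at most $\Gamma(m+d^2+1)\le(d^2+2)\Gamma$. By (2),
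$$\sum_{j\in N}\frac{(a^\top x_j)^2}{\theta_j}\le C\Gamma\qquad\text{for every set }N\text{ with }|N|\le m.$$
Also $\|x_j'-x_j\|^2/\theta_j\le\log n/\Gamma\le\Gamma/m$. Hence $\xi_i(a)\le C\Gamma(1+|N_i|/m)$.

Since $\sum_i|N_i|\le2nm$, (11) gives
$$\mathbb E\sum_i\Big(\frac{\theta_iD_i(a)}{\Gamma}\Big)^2\le\frac C{\Gamma\log n}\,\mathbb E\sum_i\xi_i(a)\le\frac{Cn}{\log n}.$$
At least half of the vertices have $|N_i|\le4m$. So, with probability tending to one, at least $n/3$ vertices have both $|N_i|\le4m$ and $\theta_i|D_i(a)|\le\Gamma$.

For these vertices, (10) and $v(x_i,x_j)\asymp\theta_i\theta_j$ give $\theta_i\chi_i\le C\Gamma$. Thus $\epsilon_i^2\chi_i\le Cc^2\log n\le\log n$ for small $c$, and Lemma 5 applies.

(b) Let $S$ be the uniform subsample, and let $a$ be a unit eigenvector for the smallest eigenvalue of $G(\mathbf 1)$. The sum $\sum_{j\in S}(a^\top x_j)^2/\theta_j$ has mean $\Gamma_0\to\infty$ and variance at most $c_0\Gamma_0$. It is therefore at most $2\Gamma_0$ with probability tending to one.

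Condition on such an $S$. Each of the at least $n/2$ vertices outside $S$ has $N_i\subseteq S$, so $\xi_i(a)\le C\Gamma_0$. The argument of (a) now applies to these vertices with $\Gamma_0$ in place of $\Gamma$. ∎

It remains to justify Remark 2. The perturbed model in (a) satisfies Assumption 1 with adjusted constants, and $\theta_j/2\le\|x_j'\|\le2\theta_j$. Moreover, $\mathbb E\,x_j'x_j'^\top\succeq x_jx_j^\top$. Under Assumption 2, apply Result 2 to an optimizer of (1) for each integer $h\in[m,n]$. This shows that w.h.p. the value of (1) at $X'$ is at least $\Gamma(h)/8$ for all $h\in[m,n]$. After enlarging $C_0$, Theorem 1 therefore gives errors $O(\epsilon_i)$ at $X'$.

### A.4 Proof of Theorem 3

Constants $c,C$ in this proof do not depend on $\delta$. The $o(\cdot)$ terms are for fixed $\delta$.

**Pilot.** Condition on a pilot for which Corollary 1 holds, and replace $X$ by $XW^\top$. This changes neither $P$ nor $\mathcal I$. Then
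$$\max_i\|\tilde x_i-x_i\|=o(\sqrt\rho),\qquad\sum_i\|\tilde x_i-x_i\|^2\le\frac{Cn}{\delta m}.$$
There are $O_\delta(1)$ cells, and $\|z_i-x_i\|\le C\delta\sqrt\rho$.

The pilot reads no pair joining a vertex to the reserve of its own group. Each vertex belongs to a given reserve with probability at least $1/4$. By Result 2 and (7), we may therefore also assume that
$$\sum_{j\ne i:\ \{i,j\}\text{ unread}}F_{ij}\succeq cnI\qquad\text{for every }i.\tag{21}$$

**Small cells.** These contain $O_\delta(n/\ell_n^2)$ vertices, so Step 2 reads $o(nm)$ pairs with probability tending to one. Since $\ell_nm/n\to0$, w.h.p. each vertex loses only $o(n)$ unread pairs. Thus (21) persists, with a smaller $c$.

For a refitted vertex, (21) gives $\lambda_i(\pi)\ge c\ell_nm$. By Lemma 4,
$$\|u_i-x_i\|^2\le\frac{C\log n}{\ell_nm}+\frac C{\delta m}=o\Big(\frac{\log n}m\Big).$$
In any other cell, the mean squared error is at most $C\ell_n^2/(\delta m)=o(\log n/m)$. Hence, in *every* cell, the average of $\|u_j-x_j\|^2$ is at most some $\psi_n=o(\log n/m)$. We also retain $\max_j\|u_j-x_j\|=o(\sqrt\rho)$.

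**Budget.** We have $\sum_ir_i\le\delta nm$, so $\sum_i\nu_i\le3nm$. Step 4 reads an unread pair with probability
$$\max(\pi_{ij},\pi_{ji})\le(1-6\sqrt\delta)w_{ij}+\sqrt\delta\,(\nu_i+\nu_j)/n.$$
Its expected cost is at most $(1-3\sqrt\delta)nm$. By Result 1, the total cost is at most $(1-\sqrt\delta)nm$ with probability tending to one.

**Information.** The arrays $(F_{ij})$ for $Z$ and $X$ are regular and differ entrywise by at most $C\delta$. Lemma 3 gives
$$\lambda_i(w)\ge(1-C\sqrt\delta)\mathcal I-C\delta s_i.$$
Removing the pairs already read costs at most $Cr_i$. If $\nu_i<n$, these two losses total $C\delta\nu_i$. By (21), the second term of $\pi_{ij}$ adds at least $c\sqrt\delta\,\nu_i$. If $\nu_i=n$, that term alone gives $c\sqrt\delta\,n\gg\mathcal I$. In both cases, for small $\delta$ and large $n$,
$$\lambda_i(\pi)\ge(1-C\sqrt\delta)\mathcal I+c\sqrt\delta\,\nu_i.$$

**Error.** Since $\sum_j\pi_{ij}\le2\nu_i$, Lemma 4 applies. The design is constant on pairs of cells, so
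$$\sum_j\pi_{ij}\|u_j-x_j\|^2\le(2s_i+\nu_i)\psi_n\le3\nu_i\psi_n.$$
The factor two accounts for omitting $j=i$ from its own cell. With probability tending to one, all vertices therefore satisfy
$$\|\bar x_i-x_i\|\le\frac{1+\eta/2}{(1-C\sqrt\delta)^{1/2}}\,\epsilon^*+C\delta^{-1/4}\sqrt{\psi_n}.$$
The last term is $o(\epsilon^*)$. Taking $\delta$ small completes the proof. ∎

### A.5 Proof of Theorem 4

Both radii are of order $\sqrt{\log n/m}=o(\sqrt\rho)$, so $\beta\to0$ for every fixed $K$. The array $F'_{ij}=x_j'x_j'^\top/v(x_i,x_j)$ is regular and equals $F_{ij}+o(1)$ uniformly. By Lemma 3(c), its value is $(1+o(1))\mathcal I$.

For fixed $a$, (11) gives
$$\mathbb E\sum_iD_i(a)^2\le Cnm/\rho=o(nm^2).$$
Since $D_i$ is a quadratic form, polarization extends this bound to $\sup_{\|a\|=1}|D_i(a)|$. By (10), with probability tending to one, all but $o(n)$ vertices satisfy
$$\chi_i\le(1+o(1))\,\lambda_{\min}\Big(\sum_{j\in N_i}F'_{ij}\Big)+o(m).\tag{22}$$

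For any procedure, the indicator of the pairs read is a design. Apply Lemma 3(b) to it and to the array $F'$. At least $\gamma n/2$ vertices then have
$$\chi_i\le(1+C\gamma+o(1))\mathcal I.$$
Choose $\gamma$ so small that $(1-\eta)(1+C\gamma)<1$. For $\epsilon=(1-\eta)\epsilon^*$, these vertices satisfy $\epsilon^2\chi_i\le2(1-\eta)\log n$ for large $n$. Lemma 5, with $\gamma/2$ in place of $\gamma$, proves the first claim.

For a uniform procedure with subsample $S$, we have $N_i\subseteq S$ for all $i\notin S$. Sampling without replacement gives
$$\mathbb E\Big\|\sum_{j\in S\setminus\{i\}}F_{ij}-\frac mn\sum_{j\ne i}F_{ij}\Big\|_F^2\le Cm.$$
Let $w^{\mathrm u}_{ij}=2m/n$ for $i\ne j$, which is a design. By (22), all but $o(n)$ vertices have $\chi_i\le\lambda_i(w^{\mathrm u})/2+o(m)$ with probability tending to one. By Lemma 3(b), at least $\gamma n/2$ vertices have
$$\chi_i\le(1+C\gamma+o(1))\,\mathcal I/2.$$
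Lemma 5 with $\epsilon=(1-\eta)\sqrt2\,\epsilon^*$ proves the second claim. ∎

Theorem 3 also holds throughout the neighborhood used here. Each $X'JX'^\top$ satisfies Assumptions 3 and 4 with adjusted constants. By Lemma 2, its ASE equals $X'(I+o(1))$ up to a matrix in $\mathbb O(d)\cap\mathbb O(p,q)$. By Lemma 3(c), its design value is $(1+o(1))\mathcal I$. Hence $\epsilon^*$ is the exact local minimax error.
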